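\documentclass[oneside]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{parskip}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VC}{\mathsf{VC}\text{-}\mathsf{dim}}
\newcommand{\Err}{\mathsf{Err}}

\title{Sharp Asymptotics for the VC-Dimension of Unions of Lines}
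\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 52C35. Secondary: 05D40, 11B30.}
\keywords{VC-dimension, $k$-fold unions, random subsets of grids, class field towers}

\begin{document}

\begin{abstract}
Taking $k$-fold unions multiplies the VC-dimension of a set system by at most $O(k\log k)$. Finding the true growth for a given geometric family is a much harder problem.

Let $\F_k$ be the family of unions of $k$ lines in $\R^2$. Eleftheriou, Papadopoulos and Westhead proved that $\F_2$ and $\F_3$ have VC-dimensions $5$ and $9$. We treat all large $k$ and prove that
\[
\VC(\F_k)=k\log_2k-\Theta(k\log\log k).
\]
This gives the exact leading constant, together with the sign and the order of the second term. As a consequence, unions of $k$ half-spaces in $\R^5$ have VC-dimension $k\log_2k+O(k\log\log k)$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

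The \emph{VC-dimension} of Vapnik and Chervonenkis \cite{VC} governs how many samples are needed to learn a family of sets, and how small its $\eps$-nets can be. Families met in practice are often built from simple ones by taking unions, and the effect of this operation on the VC-dimension has been studied since the work of Blumer, Ehrenfeucht, Haussler and Warmuth \cite{BEHW}.

We recall the definitions. Let $\Scal$ be a family of subsets of a set $X$, and let $P\subseteq X$ be finite. The sets $S\cap P$ with $S\in\Scal$ are the \emph{traces} of $\Scal$ on $P$. The family \emph{shatters} $P$ if every subset of $P$ is a trace, and $\VC(\Scal)$ is the supremum of the sizes of shattered sets. We write $\Scal^{\cup k}$ for the family of unions of $k$ members of $\Scal$, and $\F_k$ for the family of unions of $k$ lines in $\R^2$.

Eleftheriou, Papadopoulos and Westhead \cite[Theorem A]{EPW} proved that $\VC(\F_2)=5$ and $\VC(\F_3)=9$, by describing all the shattered sets of these sizes. Our main result concerns general $k$.

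\begin{thmx}[Propositions \ref{prop:upper} and \ref{prop:lower}]\label{thm:A}
There is an absolute constant $C$ such that, for all sufficiently large $k$,
\[
k\log_2k-Ck\log\log k\ \le\ \VC(\F_k)\ \le\ k\log_2k-k\log_2\log_2k+Ck.
\]
\end{thmx}

The upper bound is a counting argument based on the Szemer\'edi--Trotter theorem. The lower bound takes up most of the paper. It follows from a statement about single lines.

\begin{thmx}\label{thm:B}
There is an absolute constant $C$ such that, for all sufficiently large $n$, some set $P\subseteq\Z^2$ of $n$ points has the following property. If $U\subseteq V\subseteq P$, $|V|\ge n/10$ and $\theta:=|U|/|V|\ge C/\log^2n$, then there is a line which misses $V\setminus U$ and contains at least
\[
\frac{\log n-C\log\log n}{\log(1/\theta)+C/(\sqrt\theta\,\log n)}
\]
points of $U$.
\end{thmx}

To see where the leading constant comes from, cover a set of $a$ points of $P$ greedily while avoiding the other $b=n-a$. When $i$ points remain, each newly covered point costs about $\log((i+b)/i)/\log n$ lines. These costs add up to $\log\binom na/\log n\le n/\log_2n$.

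The set $P$ is a random subset of a grid, and there are two difficulties. First, the sets $U$ and $V$ are chosen after $P$. We expose them one block of columns at a time. The columns are placed so that the lines split into families which meet every point of the current block, but only a small part of each other block. What such a family has seen so far carries too little information to predict the current block. The placement comes from an infinite class field tower. Second, $U$ and $V$ may be distributed unevenly, and the best length of line depends on their local densities. We deal with this by varying the denominator of the slope.

Theorem \ref{thm:A} is asymptotic and gives no new exact value for small $k$. It also leaves open the coefficient of the second term (Question \ref{q:second}).

\textbf{Structure of the paper.} Section \ref{sec:history} reviews earlier work and the origins of our methods, and Section \ref{sec:notation} lists the results we quote. The upper bound is proved in Section \ref{sec:upper}. Section \ref{sec:residues} supplies the positions of the columns. In Section \ref{sec:grid} we define the grid and select lines of the right length, and in Section \ref{sec:counting} we pass to the random subset. Theorem \ref{thm:B} and the lower bound are proved in Section \ref{sec:lower}, and Section \ref{sec:higher} treats higher dimensions. One variance estimate is postponed to Appendix \ref{app}.

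\section{Historical Remarks}\label{sec:history}

The general upper bound for unions is the following.

\begin{fact}[{\cite[Lemma 3.2.3]{BEHW}}]\label{fact:BEHW}
If $\VC(\Scal)=d\ge1$, then $\VC(\Scal^{\cup k})\le 2dk\log_2(3k)$.
\end{fact}

Abstract set systems attaining this order were found by Eisenstat and Angluin \cite{EA} for $d\ge5$ and by Eisenstat \cite{Eis} for $d\ge2$. Csik\'os, Mustafa and Kupavskii \cite{CMK} showed that half-spaces in dimension at least four attain it as well.

For lines, the work closest to ours, apart from \cite{EPW}, concerns $\eps$-nets. Alon \cite{Alon} proved the first superlinear lower bound. Balogh and Solymosi \cite{BSo} and Balogh and Samotij \cite{BSa} improved it using random subsets of grids, and Hoshen and Samotij \cite{HS} recently reached the optimal order $\eps^{-1}\log(1/\eps)$. Their proof gives $n$-point sets in which any small enough constant fraction of the points is avoided by a line through $\Omega(\log n)$ points. Theorem \ref{thm:B} is a statement of the same kind. It covers the range of densities needed for shattering, and it is precise enough to match the counting bound.

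The use of a random subset of a grid is taken from these papers. Replacing a subset of a sparse random set by a dense model, one factor at a time and with large intermediate counts capped, follows the transference method of Green and Tao \cite{GT} and Conlon and Gowers \cite{CG}. We obtain the model by conditioning until the marginals are stable. This is a known device, often called pinning; see Kozma and Samotij \cite{KS} for a related use. The highly divisible step $\eta$ in Section \ref{sec:grid} is a form of the $W$-trick of \cite{GT}.

Sets with one large projection and many small ones are the subject of the arithmetic Kakeya problem of Katz and Tao \cite{KT}. Green and Ruzsa \cite{GR} construct such sets from quadratic residues modulo many primes. We need a smaller modulus than that method gives, and use the real places of a number field instead. The idea of using class field towers in constructions of this sort comes from OpenAI's disproof of the unit distance conjecture (see \cite{Unit}) and the disproof of the real sum-product conjecture by Bloom, Sawin, Schildkraut and Zhelezov \cite{BSSZ}.

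\section{Notation and Quoted Results}\label{sec:notation}

We write $[m]=\{1,\dots,m\}$. Logarithms without a subscript are natural, implied constants are absolute, and $n$ and $k$ are always sufficiently large. The lower bound uses no vertical lines, so it does not matter whether they are allowed in $\F_k$. Apart from textbook probability and number theory, we use the following results.

\begin{fact}[Szemer\'edi--Trotter \cite{ST}]\label{fact:ST}
For $s\ge2$, the number of lines containing at least $s$ of $n$ given points in $\R^2$ is $O(n^2/s^3+n/s)$.
\end{fact}

\begin{fact}[Golod--Shafarevich; see \cite{Roq}]\label{fact:GS}
There is a real quadratic field whose maximal pro-$2$ extension unramified at all finite and infinite places has infinite degree.
\end{fact}

\begin{fact}[Ingham \cite{Ing}]\label{fact:primes}
As $x\to\infty$, the interval $[x,x+x^{3/4}]$ contains $(1+o(1))x^{3/4}/\log x$ primes.
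\end{fact}

\begin{fact}[The large sieve; see \cite{Mon}]\label{fact:sieve}
For $z_0,\dots,z_{H-1}\in[-1,1]$ and $T\ge1$,
\[
\sum_{\substack{t\le T\\ t\text{ prime}}}\ \frac1t\sum_{r\bmod t}\Big(\frac tH\sum_{h\equiv r\,(t)}z_h-\frac1H\sum_hz_h\Big)^2\le 1+\frac{T^2}H.
\]
\end{fact}

\begin{fact}[Clarkson--Shor \cite{CS}]\label{fact:CS}
For $s\ge1$, half-spaces have $O(n^2s^3)$ traces of size at most $s$ on $n$ points in general position in $\R^5$.
\end{fact}

\section{The Upper Bound for \texorpdfstring{$\F_k$}{Fk}}\label{sec:upper}

Rich lines are scarce, while poor lines cover few points. The next proof balances these two observations.

\begin{proposition}\label{prop:upper}
$\VC(\F_k)\le k\log_2k-k\log_2\log_2k+O(k)$.
\end{proposition}

\begin{proof}
Let $P$ be shattered, with $|P|=n=rk$. We may assume that $r\ge\frac12\log_2k$. Fact \ref{fact:BEHW} gives $r\le\sqrt n$. By Fact \ref{fact:ST}, for $1\le s\le r$ lines have $O(n^2/s^3)$ traces on $P$ of size at least $s$. Give each trace $Z$ of a line the weight $\min(1,|Z|/r)^4$. Summing over dyadic ranges of sizes, the total weight is
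\[
W=O(n^2/r^3)=O(k^2/r).
\]

Every subset of $P$ is a union $Z_1\cup\dots\cup Z_k$ of traces of lines, where $|Z_1|\le\dots\le|Z_k|$ and the non-empty traces are distinct. Let $i$ be the largest index with $|Z_i|\le ri/(16k)$, and let $i=0$ if there is none. We count the subsets with a given $i$.

The set $Z_1\cup\dots\cup Z_i$ has at most $n(i/4k)^2$ points. The binary entropy of $x$ is at most $2\sqrt x$, so there are at most $2^{ri/2}$ possibilities for this set. The traces $Z_{i+1},\dots,Z_k$ are distinct, and the product of their weights is at least $\prod_{j\le k}(j/16k)^4\ge(16e)^{-4k}$. The number of possibilities for $\{Z_{i+1},\dots,Z_k\}$ is therefore at most
\[
(16e)^{4k}\,\frac{W^{k-i}}{(k-i)!}\le e^{O(k)}(k/r)^{k-i},
\]
where we used $k^{k-i}/(k-i)!\le e^k$. Summing over $i$ gives $2^{rk}\le e^{O(k)}\max(2^{r/2},k/r)^k$. Since $r$ is large, this forces $2^r=O(k/r)=O(k/\log k)$.
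\end{proof}

\section{Residues with Small Projections}\label{sec:residues}

In this section we choose $R$ vertical lines in $(\Z/Q\Z)^2$. For each of them we draw one line through each of its points, in such a way that these lines meet the other vertical lines in few points. It is essential that $Q$ is polynomial in $R$.

\begin{proposition}\label{prop:residues}
There are a prime $p_0$ and a constant $C_0$ with the following property. For every integer $R\ge2$ there are a power $Q\le R^{C_0}$ of $p_0$, distinct residues $\xi_1,\dots,\xi_R\in\Z/Q\Z$, and maps $g_1,\dots,g_R:\Z/Q\Z\to\Z/Q\Z$ such that
\begin{equation}\label{eq:small}
\big|\{y+g_j(y)(\xi_i-\xi_j):y\in\Z/Q\Z\}\big|\le Q/R\qquad\text{whenever }i\ne j.
\end{equation}
\end{proposition}

We begin with a standard consequence of Fact \ref{fact:GS}.

\begin{lemma}\label{lem:fields}
There are a prime $p_0$ and a constant $c\ge1$ such that, for every power of two $m\ge2$, some totally real field of degree $m$ has discriminant at most $c^{2m}$ and an unramified prime $\mathfrak p$ of degree one above $p_0$.
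\end{lemma}

\begin{proof}
Let $K_\infty/K_0$ be the extension in Fact \ref{fact:GS}, and let $p_0$ be a prime which splits in $K_0$. The decomposition group $\mathcal D\le\mathrm{Gal}(K_\infty/K_0)$ of a prime above $p_0$ is procyclic. It has infinite index, because a number field has no infinite unramified abelian extension. Hence $\mathcal D$ lies in open subgroups of arbitrarily large index. Any subgroup of a finite $2$-group is joined to the whole group by a chain with steps of index two, so $\mathcal D$ lies in an open subgroup of index $m/2$. The fixed field of this subgroup has degree $m$ and has the required prime. It is totally real and unramified over $K_0$, so it has the same root discriminant as $K_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:residues}]
Fix an integer $A\ge16c^2$, and then an integer $q\ge2$ with
\begin{equation}\label{eq:q}
q^{1/(4A)}\ge16Ac^2\log(p_0Aq^2).
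\end{equation}
Let $m$ be a power of two with $20A\log R\le m\le40A\log R$, and let $\Ocal$ be the ring of integers of the field in Lemma \ref{lem:fields}. Let $Q=p_0^\nu$ be the least power of $p_0$ exceeding $(Aq^2)^m$. Then $Q\le R^{C_0}$ for a constant $C_0$, and $\Ocal/\mathfrak p^\nu\cong\Z/Q\Z$.

Through the real embeddings we regard $\Ocal$ as a lattice of covolume at most $c^m$ in $\R^m$, with coordinatewise multiplication. We use two properties.
\begin{enumerate}
\item[(i)] Distinct elements of $\Ocal$ differ by at least $1$ in some coordinate, since their difference has non-zero integer norm. Thus a box with sides $s_1,\dots,s_m$ contains at most $\prod_v(s_v+1)$ elements of $\Ocal$.
\item[(ii)] By averaging, a bounded set of volume $V$ in $\R^m$ has a translate containing at least $V/c^m$ elements of $\Ocal$. The same holds for $\Ocal^2\subseteq\R^{2m}$, with $c^{2m}$ in place of $c^m$.
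\end{enumerate}

For a suitable $z_0\in\R^m$, at least $(A/c)^m$ of the cubes $z_0+q\mathbf e+[0,1)^m$, $\mathbf e\in[A]^m$, contain an element of $\Ocal$. At most $2^mA^{m/2}$ words lie within Hamming distance $m/2$ of a given word, and $(\sqrt A/2c)^m\ge2^m\ge R$. So we can greedily select words $\mathbf e_1,\dots,\mathbf e_R$, at pairwise distance at least $m/2$, whose cubes contain elements $\xi_1,\dots,\xi_R\in\Ocal$. Put $\pi_i(a,b)=a+\xi_ib$, and fix $j$.

\textit{Claim.} There is a finite non-empty $E\subseteq\Ocal^2$ on which $\pi_j$ is injective modulo $\mathfrak p^\nu$, and such that $|\pi_i(E)|\le|E|/(2R\log Q)$ for all $i\ne j$.

\textit{Proof of Claim.} Choose $\mathbf e$ uniformly among the words differing from $\mathbf e_j$ in every coordinate. For $i\ne j$, the number of coordinates where $\mathbf e$ agrees with $\mathbf e_i$ is binomial with mean at least $m/(2A)$. By Chernoff's bound, it is less than $m/(4A)$ with probability at most $e^{-m/(16A)}<1/R$. Fix $\mathbf e$ for which this happens for no $i\neq j$, and put $z=z_0+q\mathbf e$. In absolute value, every coordinate of every $\xi_i-z$ is at most $qA$, and every coordinate of $\xi_j-z$ is at least $q-1$. For $i\ne j$, at least $m/(4A)$ coordinates of $\xi_i-z$ have absolute value at most $1$.

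By (ii), some translate of
\[
\{(a,b)\in\R^{2m}:\ a+zb\in[0,q-1)^m,\ b\in[0,q-1)^m\}
\]
contains a set $E\subseteq\Ocal^2$ with $|E|\ge((q-1)/c)^{2m}\ge(q^2/4c^2)^m$. Write $\pi_i(a,b)=(a+zb)+(\xi_i-z)b$. This shows that each $\pi_i(E)$ lies in a box with sides at most $Aq^2-1$. For $i\ne j$, at least $m/(4A)$ of the sides are at most $2q-1$. By (i) and \eqref{eq:q},
\[
\frac{|\pi_i(E)|}{|E|}\le\big(4Ac^2q^{-1/(4A)}\big)^m\le\big(4\log(p_0Aq^2)\big)^{-m}\le\frac1{2R\log Q}.
\]
If $(a,b),(a',b')\in E$ have the same image under $\pi_j$, then every coordinate of $(\xi_j-z)(b-b')$ is less than $q-1$ in absolute value. Hence $b=b'$ by (i), and then $a=a'$. Finally, a non-zero difference of elements of $\pi_j(E)$ has absolute norm at most $(Aq^2)^m<Q$, so it does not lie in $\mathfrak p^\nu$. \hfill$\blacksquare_{\textit{Claim}}$

Now reduce everything modulo $\mathfrak p^\nu$. With positive probability, $\lfloor Q\log Q/|E|\rfloor+1\le2Q\log Q/|E|$ random translates of $\pi_j(E)$ cover $\Z/Q\Z$. Translating $E$ by $(d,0)$ translates each projection by $d$. So there is a union $E'$ of translates of $E$ with $\pi_j(E')=\Z/Q\Z$ and $|\pi_i(E')|\le Q/R$ for $i\ne j$. For each $y$ choose $(a,b)\in E'$ with $\pi_j(a,b)=y$, and set $g_j(y)=b$. Then $y+g_j(y)(\xi_i-\xi_j)\in\pi_i(E')$, which proves \eqref{eq:small}. The residues are distinct, as \eqref{eq:small} would fail for $\xi_i=\xi_j$.
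\end{proof}

\section{The Grid and Its Lines}\label{sec:grid}

The following notation is fixed from here to the end of the proof of Theorem \ref{thm:B}, and in the appendix. No attempt is made to optimise the exponents. Put
\[
L=\lceil\log n\rceil,\qquad J=L^{20},\qquad H=L^{400},\qquad\rho=L^{-320},\qquad\eps=L^{-2000},
\]
so that $\rho JH=L^{100}$. Apply Proposition \ref{prop:residues} with $R=\eps^{-5}$. This gives $Q=L^{O(1)}$. Keep the first $J$ residues, viewed as integers in $[0,Q)$, and put
\[
M=\lceil2n/L^{100}\rceil,\qquad M_0=\lfloor M/(QH^2)\rfloor,\qquad X_j=\{\xi_j+Qh:0\le h<H\}.
\]
The \emph{blocks} are the sets $G_j=X_j\times[M]$ for $j\in[J]$, and the \emph{grid} is $G=\bigcup_jG_j$. We refer to the elements of $X=\bigcup_jX_j$ as \emph{columns}. The grid has $N=JHM$ points, and $\rho N=(2+o(1))n$. We write $\bar f$ for the mean of a function $f$ on $G$.

\begin{definition}
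A prime $t$ is \emph{admissible} if $L^{97}\le t\le L^{103}$. For such $t$, a \emph{line of type $t$} is a line through a point of $\Z^2$ with slope $\sigma/t$, where $\sigma\in[2tM_0]$ and $t\nmid\sigma$.
\end{definition}

The abscissae of the integer points on a line of type $t$ form one residue class modulo $t$. Thus the line has at most $H/t+1$ points in each block. Given functions $0\le u\le v\le1$ on $G$, we put
\[
\alpha(\ell)=\rho\sum_{z\in\ell\cap G}u(z),\qquad\beta(\ell)=\rho\sum_{z\in\ell\cap G}v(z).
\]
Later, $\rho u$ and $\rho v$ will be the local densities of $U$ and $V$. If the points were placed independently, then $\ell$ would contain $s$ points of $U$ and no other point of $V$ with probability about $e^{-\beta}\alpha^s/s!$. The aim of this section is to find many lines for which this quantity is not much smaller than $\theta^s$.

\begin{proposition}\label{prop:lines}
There is an absolute constant $C_1\ge120$ with the following property. Let $C_1^2/L^2\le\theta\le1$, put $\delta=C_1/(L\sqrt\theta)$, and let $s\in[L^2]$. Let $0\le u\le v\le1$ be functions on $G$ with $\bar v\ge1/30$ and $\bar u\ge\theta\bar v-L^{-10}$. Then, for some admissible $t$, at least $MM_0L^{-111}$ lines $\ell$ of type $t$ satisfy
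\begin{equation}\label{eq:goodline}
\alpha(\ell)\ge s\theta\exp\big(\beta(\ell)/s-1-2\delta\big).
\end{equation}
\end{proposition}

We find these lines by perturbing a random line of integer slope. Put
\[
S=\lfloor10^{-5}L\rfloor,\qquad\eta=Q\prod_{\substack{p\le2S\\p\text{ prime}}}p^{\lfloor\log_pH\rfloor},\qquad D=\lfloor M^{1/12}\rfloor.
\]
The prime number theorem gives $\log\eta\le(0.008+o(1))L$, so $\eta^2\le D$. No admissible prime divides $\eta$. Choose $\omega=(a,b)\in[M]\times[M_0]$ uniformly. For admissible $t$, choose $a'\in[D^4]$, $b'\in[D^3]$ and $x_0\in[t]$ uniformly and independently, and let $\ell_t$ be the graph of
\[
\ell_t(x)=a+bx+\eta\Big(a'+b'\,\frac{x-x_0}t\Big).
\]
Its slope is $\sigma/t$ with $\sigma=tb+\eta b'\in[2tM_0]$, so it has type $t$ unless $t\mid b'$. We extend each function $f$ on $G$ to $X\times\Z$ with period $M$ in the second variable, and define
\[
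A_tf=\frac t{JH}\sum_{\substack{x\in X\\x\equiv x_0\,(t)}}f(x,\ell_t(x)).
\]
The next lemma says that $\omega$ predicts this average, and that the prediction does not depend on $t$.

\begin{lemma}\label{lem:variance}
For every $f:G\to[0,1]$ there is a function $\tilde f=\tilde f(\omega)\in[0,1]$, with $\E\tilde f=\bar f$, such that the following holds. For every $\omega$ outside a set of probability $O(L^{-10})$, all but at most $L^{30}$ admissible primes $t$ satisfy
\[
\E[A_tf\mid\omega]=\tilde f+O(L^{-10}),\qquad\E[(A_tf-\tilde f)^2\mid\omega]=O(\tilde f/L+L^{-10}).
\]
\end{lemma}

The proof is given in Appendix \ref{app}.

\begin{proof}[Proof of Proposition \ref{prop:lines}]
Note that $120/L\le\delta\le1$. The implied constants below do not depend on $C_1$. Put $\tau=\tilde u/\theta\le L^2$. The variable $(1+\delta)\tau-\tilde v$ is at most $2L^2$ and has mean at least $\delta/30-2L^{-8}$. So, with probability at least $L^{-4}$, the point $\omega$ avoids the exceptional sets of Lemma \ref{lem:variance} for $u$ and $v$, and satisfies
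\begin{equation}\label{eq:omega}
(1+\delta)\tau-\tilde v\ge\delta/60.
\end{equation}
Fix such an $\omega$. Then $\tau\ge1/L$ and $\tilde v\le2\tau$. Let $t_0=L^{100}\tau/s\in[L^{97},L^{102}]$. By Fact \ref{fact:primes}, there is a prime $t=t(\omega)\in[t_0,(1+L^{-10})t_0]$ for which the estimates of Lemma \ref{lem:variance} hold for both $u$ and $v$.

Put $Y=A_tu/\theta$ and $Z=(A_tv-\tilde v)/\tau$. With expectations conditional on $\omega$, we have
\[
\E Y=\tau+O(L^{-8}),\quad\E(Y-\tau)^2=O\Big(\frac\tau{\theta L}\Big),\quad\tau\,\E Z=O(L^{-10}),\quad\E Z^2=O\Big(\frac1{\tau L}\Big).
\]
The Chebyshev and Cauchy--Schwarz inequalities give
\[
\E[Y1_{Z>1}]\le\tau\,\E Z^2+\big(\E(Y-\tau)^2\,\E Z^2\big)^{1/2}=O\big(1/(L\sqrt\theta)\big)=O(\delta/C_1).
\]
Let $\gamma=1+\delta-\tilde v/\tau$. By \eqref{eq:omega} we have $\delta/(60\tau)\le\gamma\le2$, and so $e^{-\gamma}\le1-\gamma/3$. Since $e^z1_{z\le1}\le1+z+z^2$ for all real $z$,
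\[
\E[\tau e^{Z-\gamma}1_{Z\le1}]\le\tau e^{-\gamma}+O(1/L)\le\tau-\delta/180+O(\delta/C_1).
\]
If $C_1$ is large enough, it follows that $\E[(Y-\tau e^{Z-\gamma})1_{Z\le1}]\ge\delta/200$. As $Y\le2L^2$, with conditional probability at least $2L^{-4}$ we have $Y\ge\tau e^{Z-\gamma}$, that is,
\begin{equation}\label{eq:averages}
A_tu\ge\theta\tau\exp(A_tv/\tau-1-\delta).
\end{equation}

Now let $\omega$ vary again. The event just described has probability at least $2L^{-8}$. The event $t(\omega)\mid b'$ has probability at most $L^{-97}$. We always have $|\ell_t(x)-a|\le2M/H$ for $x\in X$, so $\ell_t(X)\subseteq[1,M]$ except with probability $O(1/H)$. Discarding these two events leaves probability at least $L^{-8}$. On what remains, $\ell_t$ has type $t$ and
\[
\alpha(\ell_t)=\frac{t_0}t\cdot\frac s\tau A_tu,\qquad\beta(\ell_t)=\frac{t_0}t\cdot\frac s\tau A_tv.
\]
Since $e^{-\delta}\le t_0/t\le1$, \eqref{eq:averages} implies \eqref{eq:goodline}.

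There are at most $L^{103}$ admissible primes. For one of them, therefore, $\ell_t$ is a line of type $t$ satisfying \eqref{eq:goodline} with probability at least $L^{-111}$. Given $a',b',x_0$, different values of $\omega$ give different lines, so each line occurs with probability at most $1/(MM_0)$. The result follows.
\end{proof}

\section{Counting Lines in a Random Set}\label{sec:counting}

Let $P\subseteq G$ contain each point independently with probability $\rho$. Throughout this section, $\Bcal$ is an event of probability at least $N^{-4}$, and for each outcome $P\in\Bcal$ two sets $U\subseteq V\subseteq P$ have been chosen in an arbitrary way. Inner products and norms are unnormalised.

\subsection*{A dense model} We first restrict to a smaller event, on which $U$ and $V$ cannot be predicted from a small amount of information.

\begin{lemma}\label{lem:model}
There are a non-empty event $\Ecal\subseteq\Bcal$ and deterministic functions $0\le u\le v\le1$ on $G$ with the following property. Put $\phi_U=1_U-\rho u$ and $\phi_V=1_V-\rho v$. If $\psi:G\to[-1,1]$ depends on the outcome, and ranges over at most $\exp(\eps^4N)$ functions on $\Ecal$, then
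\[
\E\big[\,|\langle\psi,\phi\rangle|\ \big|\ \Ecal\,\big]\le3\eps N\qquad\text{for }\phi\in\{\phi_U,\phi_V\}.
\]
\end{lemma}

\begin{proof}
For a non-empty $\Ecal\subseteq\Bcal$, let $\mu(\Ecal)\in[0,1]^{2N}$ be the conditional mean of $(1_U,1_V)$. Choose $\Ecal$ to maximise $\eps^2\|\mu(\Ecal)\|_2^2+\log\Pr(\Ecal)$, and write $\mu(\Ecal)=\mu=(\mu_U,\mu_V)$. Comparison with $\Bcal$ gives $\log(1/\Pr(\Ecal))\le2\eps^2N+4\log N\le3\eps^2N$.

Partition $\Ecal$ into events $\Ecal_i$ according to the function $\psi$ and to whether $\langle\psi,1_U-\mu_U\rangle\ge0$. Let $\lambda_i=\Pr(\Ecal_i\mid\Ecal)$. Maximality gives $\|\mu(\Ecal_i)\|_2^2-\|\mu\|_2^2\le\eps^{-2}\log(1/\lambda_i)$, and hence
\[
\sum_i\lambda_i\|\mu(\Ecal_i)-\mu\|_2^2\le\eps^{-2}\sum_i\lambda_i\log(1/\lambda_i)\le2\eps^2N.
\]
Both $\psi$ and the sign are constant on each $\Ecal_i$. By Cauchy--Schwarz, the conditional mean of $|\langle\psi,1_U-\mu_U\rangle|$ is at most $\sqrt2\,\eps N$. The same argument applies to $V$.

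Let $W=\{z:\mu_V(z)>\rho\}$ and $Y=|P\cap W|-\rho|W|$. Hoeffding's lemma gives $\E e^{4\eps Y}\le e^{2\eps^2N}$. By Jensen's inequality, $4\eps\,\E[Y\mid\Ecal]\le2\eps^2N+\log(1/\Pr(\Ecal))\le5\eps^2N$. Put $u=\min(1,\mu_U/\rho)$ and $v=\min(1,\mu_V/\rho)$. Since $U\subseteq V\subseteq P$,
\[
\|\mu_U-\rho u\|_1\le\|\mu_V-\rho v\|_1\le\E[Y\mid\Ecal]\le\tfrac54\eps N.
\]
The lemma follows from the triangle inequality.
\end{proof}

For the rest of the section we fix $\Ecal$, $u$ and $v$, and all expectations are conditional on $\Ecal$. We also fix an admissible $t$ and a deterministic set $\Omega$ of lines of type $t$. Put
\[
\Delta=3L^{103}M_0/Q,\qquad w_{\max}=\eps^{14}\Delta/Q^2.
\]
Then $w_{\max}\ge e^L/L^{O(1)}$. Our goal is the following.

\begin{proposition}\label{prop:count}
Let $s\in[L^2]$. Suppose that $|\Omega|\ge MM_0L^{-111}$, and that every $\ell\in\Omega$ satisfies
\[
\alpha(\ell)\ge4s/L^3\qquad\text{and}\qquad e^{-\beta(\ell)}\alpha(\ell)^s/s!\ge2/w_{\max}.
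\]
Then, for some outcome in $\Ecal$, some $\ell\in\Omega$ misses $V\setminus U$ and contains at least $s$ points of $U$.
\end{proposition}

\subsection*{Local weights} A line of type $t$ has an equation $y=a+bx$ with $a,b\in t^{-1}\Z$. As $t$ is invertible modulo $Q$, we may reduce $a$ and $b$ modulo $Q$.

\begin{definition}\leavevmode
\begin{enumerate}
\item The \emph{class} of the line is $(a,b)\bmod Q$. The \emph{window} of this class in $G_i$ is $\{(x,y)\in G_i:y\equiv a+b\xi_i\pmod Q\}$. A line meets $G_i$ only inside the window of its class.
\item For $z\in G$ and $b\in\Z/Q\Z$, the \emph{pencil} at $z$ with slope $b$ consists of the lines of $\Omega$ through $z$ whose slope reduces to $b$. Pencils are indexed by the pairs $(z,b)$. Each lies in a single class and has at most $2tM_0/Q+1\le\Delta$ lines.
\item A random function $w:\Omega\to\R$ is \emph{$j$-local} if its restriction to each class is determined by the intersections of $U$ and $V$ with the windows of that class in $G_1,\dots,G_{j-1}$.
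\item A \emph{mark} on a column is the indicator function of a union of pencils at points of that column. The choice of pencils may depend on the outcome in any way.
\end{enumerate}
\end{definition}

For a function $\phi$ on $G$, let $\phi(\ell,x)$ be its value at the point of $\ell\cap G$ in column $x$, and let $\phi(\ell,x)=0$ if there is no such point. The next lemma is the only place where \eqref{eq:small} is used.

\begin{lemma}\label{lem:local}
Let $x\in X_j$. Let $w$ be $j$-local, with $|w|\le w_{\max}$ and $\sum_{\ell\in\Pi}|w(\ell)|\le2\Delta$ for every pencil $\Pi$ in column $x$. Let $F$ be a product of at most two marks, on distinct columns other than $x$. Then
\[
\E\Big|\sum_{\ell\in\Omega}w(\ell)F(\ell)\phi(\ell,x)\Big|=O(\eps\Delta QN)\qquad\text{for }\phi\in\{\phi_U,\phi_V\}.
\]
\end{lemma}

\begin{proof}
For $c\in\Z/Q\Z$ and $y\in[M]$, let $\Pi_{c,y}$ be the pencil at $(x,y)$ with slope $g_j(y)+c$, and let $h_c(y)=\sum_{\ell\in\Pi_{c,y}}w(\ell)F(\ell)$. The sum in the statement is $\sum_c\sum_yh_c(y)\phi(x,y)$, and $|h_c(y)|\le2\Delta$.

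We approximate the marks by sampling. Independently of the outcome and of each other, sample the pencils in the marked columns with probability $\zeta=\eps^6/Q$. In each mark, replace the value $1$ by $1/\zeta$ on sampled pencils and by $0$ on the others. This gives an unbiased estimate of $h_c(y)$. Distinct lines through $(x,y)$ have no other common point, so the terms of the estimate are independent. Its variance is therefore at most
\[
\zeta^{-2}\sum_{\ell\in\Pi_{c,y}}w(\ell)^2\le2\zeta^{-2}w_{\max}\Delta=2\eps^2\Delta^2.
\]
Let $h'_c(y)$ be the estimate truncated to $[-2\Delta,2\Delta]$. Then $\E|h_c(y)-h'_c(y)|\le2\eps\Delta$. Since $|\phi|\le1$, replacing every $h_c$ by $h'_c$ costs $O(\eps\Delta QM)$. By Markov's inequality, more than $\eps^5N$ pencils are sampled with probability at most $\eps$, and this event also contributes $O(\eps\Delta QM)$.

Fix a sample of at most $\eps^5N$ pencils, and fix $c$. The window in $G_i$ of the class of $\Pi_{c,y}$ is given by the residue
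\[
y+g_j(y)(\xi_i-\xi_j)+c(\xi_i-\xi_j).
\]
For $i<j$, \eqref{eq:small} shows that this takes at most $\eps^5Q$ values as $y$ varies. All these windows together contain at most $2\eps^5N$ points. The function $h'_c$ is determined by the intersections of $U$ and $V$ with these windows, and by which sampled pencils are marked. It thus ranges over at most $3^{2\eps^5N}2^{\eps^5N}\le\exp(\eps^4N)$ functions. Apply Lemma \ref{lem:model} to $h'_c/(2\Delta)$, extended by zero outside column $x$. We get $\E|\sum_yh'_c(y)\phi(x,y)|\le6\eps\Delta N$, and we sum over the $Q$ values of $c$.
\end{proof}

\subsection*{Exposing the blocks} We now expose the blocks in order. Each line is weighted by its remaining chance of success in the dense model, and pencils which become too heavy are deleted.

\begin{proof}[Proof of Proposition \ref{prop:count}]
For $\ell\in\Omega$, let $\alpha_j$ and $\beta_j$ be the contributions of $G_j$ to $\alpha=\alpha(\ell)$ and $\beta=\beta(\ell)$. Then
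\[
\alpha_j\le\beta_j\le\rho(H/t+1)\le\kappa:=2L^{-17}.
\]
Put $\Gamma=L^3$. For integers $r\ge0$ define deterministic numbers $p_j^\pm(r)$, which also depend on $\ell$, by
\[
p_J^-(r)=1_{r\ge s},\qquad p_J^+(r)=\min(1,\Gamma^{r-s}),\qquad p_{j-1}^\pm(r)=(1-\beta_j)p_j^\pm(r)+\alpha_jp_j^\pm(r+1).
\]
Here $p^-$ is the chance of success, and $p^+$ is a slowly varying majorant. The recursion gives
\begin{equation}\label{eq:p}
0\le p_j^-\le p_j^+\le1,\qquad p_j^+(r+1)\le\Gamma p_j^+(r),\qquad p_j^+(r)\le2p_{j-1}^+(r).
\end{equation}

\textit{Claim 1.} $1/w_{\max}\le p_0^+(0)\le2p_0^-(0)$.

\textit{Proof of Claim 1.} Let $\pi_r=e_r\prod_j(1-\beta_j)$, where $e_r$ is the $r$th elementary symmetric function of the numbers $\alpha_j/(1-\beta_j)\in[\alpha_j,2\kappa]$. Then $p_0^\pm(0)=\sum_r\pi_rp_J^\pm(r)$. For $r<s$,
\[
(r+1)e_{r+1}\ge(\alpha-2r\kappa)e_r\ge(1-L^{-14})\alpha e_r.
\]
Also $\prod_j(1-\beta_j)\ge\exp(-\beta-J\kappa^2)$. Hence $\pi_s\ge\frac12e^{-\beta}\alpha^s/s!\ge1/w_{\max}$. The same display gives $\pi_{r+1}\ge2\pi_r/\Gamma$ for $r<s$. Therefore $p_0^+(0)-p_0^-(0)=\sum_{r<s}\Gamma^{r-s}\pi_r\le\pi_s\le p_0^-(0)$. \hfill$\blacksquare_{\textit{Claim }1}$

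Let $r_j(\ell)$ be the number of points of $U$ on $\ell$ in the first $j$ blocks. We shall define random sets $\Omega=\Omega_0\supseteq\hat\Omega_1\supseteq\Omega_1\supseteq\dots\supseteq\Omega_J$, with weights
\[
w_j^\pm(\ell)=1_{\Omega_j}(\ell)\,\frac{p_j^\pm(r_j(\ell))}{p_0^+(0)},\qquad\hat w_j^\pm(\ell)=1_{\hat\Omega_j}(\ell)\,\frac{p_j^\pm(r_j(\ell))}{p_0^+(0)}.
\]
The weight of a set of lines is the sum of the weights of its members. Given $\Omega_{j-1}$, let $\hat\Omega_j$ consist of its lines $\ell$ for which $\ell\cap V\cap G_j$ is empty or is a single point of $U$. Call a pencil in a block after $G_j$ \emph{heavy} if its $\hat w_j^+$-weight exceeds $(1+j/J)\Delta$. Let $\Omega_j$ be $\hat\Omega_j$ with the lines of all heavy pencils removed.

Every pencil lies in one class, so by induction $1_{\Omega_{j-1}}$ and $r_{j-1}$ are $j$-local. We have $w_0^+=1$, and by construction
\begin{equation}\label{eq:pencil}
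w_{j-1}^+(\Pi)\le\Big(1+\frac{j-1}J\Big)\Delta\le2\Delta\qquad\text{for every pencil $\Pi$ in }G_j,\dots,G_J.
\end{equation}
By Claim 1, the weight of a line never exceeds $w_{\max}$.

\textit{Claim 2.} Let $\Lambda$ be either $\Omega$ or a random union of pencils in one fixed column of a block after $G_j$. For each choice of sign,
\[
|\hat w_j^\pm(\Lambda)-w_{j-1}^\pm(\Lambda)|\le8L^{-31}w_{j-1}^+(\Lambda)+\Err,
\]
where $\Err\ge0$ and $\E\,\Err\le L^{-500}|\Omega|$.

\textit{Proof of Claim 2.} For $\ell\in\Omega_{j-1}$ put $r=r_{j-1}(\ell)$, $n_U=|\ell\cap U\cap G_j|$ and $n_V=|\ell\cap V\cap G_j|$. If $n_V\le1$, then
\[
p_0^+(0)\,\hat w_j^\pm(\ell)=(1-n_V)p_j^\pm(r)+n_Up_j^\pm(r+1).
\]
If $n_V\ge2$, the left side is zero, and the right side has absolute value at most $\Gamma p_j^+(r)n_V(n_V-1)$. Subtracting the recursion and using \eqref{eq:p}, we get
\[
\hat w_j^\pm(\ell)-w_{j-1}^\pm(\ell)=\frac{p_j^\pm(r+1)}{p_0^+(0)}(n_U-\alpha_j)-\frac{p_j^\pm(r)}{p_0^+(0)}(n_V-\beta_j)+d(\ell),
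\]
where $|d(\ell)|\le2\Gamma w_{j-1}^+(\ell)\,n_V(n_V-1)$. The two fractions, extended by zero outside $\Omega_{j-1}$, are $j$-local and at most $2\Gamma w_{j-1}^+$. With $x$ and $x'$ ranging over $X_j$, we have
\begin{gather*}
n_U-\alpha_j=\sum_x\phi_U(\ell,x),\qquad n_V-\beta_j=\sum_x\phi_V(\ell,x),\\
n_V(n_V-1)\le\kappa^2+\sum_{x\ne x'}\phi_V(\ell,x)\big(1_V(\ell,x')+\rho v(\ell,x')\big).
\end{gather*}
In the last sum the mixed terms cancel by symmetry.

Now sum over $\ell\in\Lambda$. The term $\kappa^2$ contributes $2\Gamma\kappa^2w_{j-1}^+(\Lambda)=8L^{-31}w_{j-1}^+(\Lambda)$. What remains is $2\Gamma$ times a total of $O(H^2)$ sums, and by \eqref{eq:pencil} each has the form treated in Lemma \ref{lem:local}. Indeed, $1_V(\ell,x')$ is a mark, $1_\Lambda$ is a mark or is constant, and the deterministic factor $\rho v(\ell,x')$ can be absorbed into the weight. Let $\Err$ be $2\Gamma$ times the sum of their absolute values. As $\Delta QN=3L^{523}MM_0\le3L^{634}|\Omega|$,
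\[
\E\,\Err=O(\Gamma H^2\eps\Delta QN)=O(L^{-563}|\Omega|).
\]
This proves the claim. \hfill$\blacksquare_{\textit{Claim }2}$

\textit{Claim 3.} $\E\,\hat w_j^+(\hat\Omega_j\setminus\Omega_j)\le4L^{-60}|\Omega|$.

\textit{Proof of Claim 3.} Let $\Lambda$ be the union of the heavy pencils in one column. These pencils are disjoint, so \eqref{eq:pencil} gives $w_{j-1}^+(\Lambda)\le(1-\frac1{2J})\hat w_j^+(\Lambda)$. By Claim 2,
\[
\frac1{2J}\hat w_j^+(\Lambda)\le8L^{-31}\hat w_j^+(\Lambda)+\Err,
\]
whence $\hat w_j^+(\Lambda)\le4J\,\Err$. There are at most $JH$ columns, and $4J^2HL^{-500}=4L^{-60}$. \hfill$\blacksquare_{\textit{Claim }3}$

Claim 2 with $\Lambda=\Omega$ gives $\E w_j^+(\Omega)\le(1+8L^{-31})\E w_{j-1}^+(\Omega)+L^{-500}|\Omega|$, so $\E w_j^+(\Omega)\le2|\Omega|$ for all $j$. By Claim 1, $w_0^-(\Omega)\ge|\Omega|/2$. Since $\hat w_j^-\le\hat w_j^+$, Claims 2 and 3 now give
\[
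\E w_J^-(\Omega)\ge\Big(\frac12-J\big(16L^{-31}+L^{-500}+4L^{-60}\big)\Big)|\Omega|>0.
\]
So for some outcome there is a line $\ell\in\Omega_J$ with $r_J(\ell)\ge s$. Every line of $\Omega_J$ misses $V\setminus U$.
\end{proof}

\section{The VC-dimension of \texorpdfstring{$\F_k$}{Fk}}\label{sec:lower}

We can now combine the two previous sections.

\begin{proof}[Proof of Theorem \ref{thm:B}]
Let $C_2$ be a large constant. Call $P\subseteq G$ \emph{bad} if there are $U\subseteq V\subseteq P$ and an integer $s\ge1$ such that, with $\theta=|U|/|V|$ and $\delta=C_1/(L\sqrt\theta)$,
\[
|V|\ge n/10,\qquad\theta\ge C_1^2/L^2,\qquad s\big(\log(1/\theta)+2\delta\big)\le L-C_2\log L,
\]
but no non-vertical line missing $V\setminus U$ contains $s$ points of $U$. Here $s\le L^2$, because $\delta\ge1/L$.

Suppose that the random set $P$ is bad with probability at least $1/2$. Choose witnesses $U,V,s$ for each bad set. There is an event $\Bcal$ of probability at least $N^{-4}$, consisting of bad sets, on which $|U|$, $|V|$ and $s$ are constant. Take $\Ecal,u,v$ from Lemma \ref{lem:model}. The test $\psi=1$ shows that $\bar u$ and $\bar v$ are within $3\eps/\rho$ of $|U|/(\rho N)$ and $|V|/(\rho N)$. Hence $\bar v\ge1/30$ and $\bar u\ge\theta\bar v-L^{-10}$.

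Let $\Omega$ be the set of lines given by Proposition \ref{prop:lines}. By \eqref{eq:goodline}, each of them has $\alpha\ge s\theta e^{-3}\ge4s/L^3$ and
\[
\frac{e^{-\beta}\alpha^s}{s!}\ge\frac{s^se^{-s}}{s!}\,\theta^se^{-2\delta s}\ge\frac{e^{-L}L^{C_2}}{3\sqrt s}\ge\frac2{w_{\max}},
\]
provided that $C_2$ is large enough. Proposition \ref{prop:count} now contradicts the choice of the witnesses.

Since $|P|\ge n$ with probability $1-o(1)$, some set of at least $n$ points is not bad. Neither is any of its $n$-point subsets. For such a subset, and $U,V$ as in the theorem, take the largest $s$ allowed above. As $\log(1/\theta)+2\delta\le3\log L$, we have
\[
s\ge\frac{L-(C_2+3)\log L}{\log(1/\theta)+2\delta}.
\]
This gives the theorem for a large enough $C$.
\end{proof}

\begin{proposition}\label{prop:lower}
$\VC(\F_k)\ge k\log_2k-O(k\log\log k)$.
\end{proposition}

\begin{proof}
Take $P$ and $C$ from Theorem \ref{thm:B}. Let $A\subseteq P$, and put $a=|A|$, $b=n-a$ and $n'=\lceil n/10\rceil$. For $i\in[a]$ define
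\[
m_i=\max(i+b,n'),\qquad c(i)=\log\frac{m_i}i+\frac C{\log n}\sqrt{\frac ni},\qquad\Phi(i)=\sum_{h=1}^ic(h).
\]
The function $c$ is positive and decreasing. If $b\ge n'$, then $\sum_{i\le a}\log(m_i/i)=\log\binom na\le n\log2$. If $b<n'$, then $m_i/i\le\frac{i+b}i\max(1,n'/i)$, so the same sum is at most $\log\binom nb+n'\le0.33n+n'\le n\log2$. In both cases,
\[
\Phi(a)\le n\log2+2Cn/\log n.
\]

We cover $A$ by lines missing $P\setminus A$, one line at a time. Let $U$ be the uncovered part of $A$, and suppose that $i=|U|\ge Cn/\log^2n$. Choose $V\subseteq P$ of size $m_i$ containing $U\cup(P\setminus A)$. Theorem \ref{thm:B} gives a line which misses $P\setminus A$ and covers $s$ new points, where $sc(i)\ge\log n-C\log\log n$. This lowers $\Phi(|U|)$ by at least $sc(i)$. Once fewer than $Cn/\log^2n$ points remain, we cover each by a line containing no other point of $P$. The number of lines used is at most
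\[
\frac{n\log2+2Cn/\log n}{\log n-C\log\log n}+\frac{Cn}{\log^2n}=\frac n{\log_2n}\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big).
\]
For $n=\lfloor k\log_2k-C'k\log\log k\rfloor$, with $C'$ a large constant, this is at most $k$. After adding lines which miss $P$, we see that $A$ is a trace of $\F_k$. Thus $\F_k$ shatters $P$.
\end{proof}

Propositions \ref{prop:upper} and \ref{prop:lower} together prove Theorem \ref{thm:A}. The constant in our lower bound is very large, and we do not know whether the upper bound is the truth.

\begin{question}\label{q:second}
Is there a constant $c$ such that $\VC(\F_k)=k\log_2k-(c+o(1))k\log_2\log_2k$? If so, is $c=1$?
\end{question}

\section{Consequences of Theorem \ref{thm:A} in Higher Dimensions}\label{sec:higher}

A generic linear projection from $\R^d$ to the plane preserves both collinearity and non-collinearity within a given finite set. So Theorem \ref{thm:A} holds unchanged for unions of lines in $\R^d$, for every $d\ge2$. It also gives the leading constant in one case of the half-space problem of \cite{BEHW}, whose order of growth was found in \cite{CMK}.

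\begin{corollary}
Unions of $k$ closed half-spaces in $\R^5$ have VC-dimension $k\log_2k+O(k\log\log k)$.
\end{corollary}

\begin{proof}
The line $ax+by+c=0$ is the set where $(ax+by+c)^2\le0$. It is therefore the preimage of a closed half-space under $(x,y)\mapsto(x,y,x^2,xy,y^2)$, and the lower bound follows from Theorem \ref{thm:A}.

Conversely, let $P\subseteq\R^5$ be a shattered set of $n\ge k$ points. Fact \ref{fact:BEHW} gives $n=O(k\log k)$. Every trace can be realised with no point of $P$ on a bounding hyperplane, so we may perturb $P$ into general position. By Fact \ref{fact:CS}, half-spaces have $O(n^5)$ traces on $P$. A uniformly random subset of $P$ thus contains a trace of size greater than $6\log_2n$ with probability $O(1/n)$. By Fact \ref{fact:CS} again, the number of smaller traces is at most some $W=O(n^2\log^3n)$, which we may take to be at least $k$. Hence $2^{n-1}\le\sum_{i\le k}\binom Wi\le(eW/k)^k$. As $W/k=O(k\log^5k)$, the upper bound follows.
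\end{proof}

\appendix
\section{The proof of Lemma \ref{lem:variance}}\label{app}

Call a quantity \emph{negligible} if its absolute value is at most $L^{O(1)}/D$. Such a quantity is smaller than any fixed negative power of $L$. We repeatedly use that shifting a uniform element of $[m]$ by an integer $c$ changes its distribution by at most $|c|/m$ in total variation. Since $p_0\le2S$, the definition of $\eta$ gives
\begin{equation}\label{eq:eta}
Qi\mid\eta\quad\text{for }i\in[2S],\qquad\gcd(Qi,\eta^2)=\gcd(Qi,\eta)\quad\text{for }i\in[H].
\end{equation}
Define
\begin{gather*}
f_1(x,y)=\frac1D\sum_{c\in[D]}f(x,y+\eta^2c),\qquad f_2(x,y)=\frac1{D^5}\sum_{c\in[D^5]}f(x,y+\eta c),\\
\tilde f(\omega)=\frac1{JH}\sum_{x\in X}f_2(x,a+bx).
\end{gather*}
As $a$ is uniform modulo $M$, we have $\E\tilde f=\bar f$. We compare $A_tf$, $A_tf_1$, $A_tf_2$ and $\tilde f$ in turn. Note that the columns of $X_j$ congruent to $x_0$ modulo $t$ form a progression with difference $Qt$, whose length is within $1$ of $H/t$.

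\textit{Claim 1.} For every $\omega$ and admissible $t$, up to negligible errors,
\[
\E[A_t(f-f_1)\mid\omega]=0,\qquad\E[(A_t(f-f_1))^2\mid\omega]\le\frac4S\,\E[A_tf\mid\omega].
\]

\textit{Proof of Claim 1.} Fix $x_0$ as well, so that only $a'$ and $b'$ are random, and put $\varphi=f-f_1$. Adding $\eta^2c$ to $\ell_t(x)$, where $c\in[D]$, amounts to shifting $a'$ by $\eta c\le D^2$. So $\E\varphi(x,\ell_t(x))$ is negligible, which is the first assertion.

Now let $x$ and $x'=x+Qti$ be in the same progression, with $i\in[2S]$. Put $a''=a'+b'(x-x_0)/t$. Then
\[
\ell_t(x)=a+bx+\eta a'',\qquad\ell_t(x')=a+bx'+\eta a''+\eta Qib'.
\]
The distribution of $(a'',b')$ is negligibly far from that of $(a',b')$, so we may treat $a''$ and $b'$ as independent. For fixed $a''$, adding $\eta^2c$ to $\ell_t(x')$ amounts to shifting $b'$ by $\eta c/(Qi)$. By \eqref{eq:eta} this is an integer, and it is at most $D^2$. Thus the average of $\varphi(x',\ell_t(x'))$ over $b'$ is negligible, and so is $\E[\varphi(x,\ell_t(x))\varphi(x',\ell_t(x'))]$.

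Cut each of the $J$ progressions into runs of between $S$ and $2S$ consecutive terms. There are at most $2JH/(tS)$ runs. Apply Cauchy--Schwarz to the sum over runs, and expand the square within each run. The off-diagonal terms are negligible, so $\E(A_t\varphi)^2\le\frac2S\E A_t(\varphi^2)$ up to a negligible error. Finally, $\varphi^2\le f+f_1$, and we use the first assertion. \hfill$\blacksquare_{\textit{Claim }1}$

\textit{Claim 2.} For every admissible $t$, we have $\E(A_t(f_1-f_2))^2\le3t/H$, where $\omega$ is now random too.

\textit{Proof of Claim 2.} Fix $x_0$ and put $\psi=f_1-f_2$. Apply Cauchy--Schwarz to the sum over the $J$ progressions, and expand the square within each. The diagonal terms contribute at most $2t/H$. It remains to show that $\E[\psi(x,\ell_t(x))\psi(x',\ell_t(x'))]$ is negligible when $x'=x+Qti$ with $i\in[H]$.

We have $\ell_t(x')=\ell_t(x)+Qi\sigma$, where $\sigma=tb+\eta b'$. Because of $a$, the residue of $\ell_t(x)$ modulo $M$ is independent of $\sigma$. So it suffices to show that $\E_\sigma\psi(x',y+Qi\sigma)$ is negligible for every integer $y$.

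As $t\nmid\eta$, every integer $d$ with $|d|\le D^6$ can be written as $td_1+\eta d_2$, where $0\le d_2<t$ and $|d_1|\le2D^6$. Since $M_0\ge D^{12}/L^{O(1)}$, shifting $\sigma$ by $d$ changes its distribution negligibly. Hence, for $0\le z\le D^6$, the function
\[
\Psi(z)=\E_\sigma f(x',y+z+Qi\sigma)
\]
depends, up to a negligible error, only on $z$ modulo $Qi$. The quantity to be estimated is
\[
\E_{c\in[D]}\Psi(\eta^2c)-\E_{c\in[D^5]}\Psi(\eta c).
\]
Both arguments lie in $[0,D^6]$. By \eqref{eq:eta}, their distributions modulo $Qi$ are negligibly far from the uniform distribution on the same subgroup. The difference is therefore negligible. \hfill$\blacksquare_{\textit{Claim }2}$

\textit{Claim 3.} For every $\omega$, we have $\sum_t\E[(A_tf_2-\tilde f)^2\mid\omega]\le3$, where the sum is over admissible primes.

\textit{Proof of Claim 3.} For $x\equiv x_0\pmod t$, the difference $\ell_t(x)-(a+bx)$ is $\eta$ times an integer of absolute value at most $2D^4$. So $f_2(x,\ell_t(x))-f_2(x,a+bx)$ is negligible. For $x=\xi_j+Qh$, the condition $x\equiv x_0$ selects a uniformly random residue class of $h$ modulo $t$. For each $j$, apply Fact \ref{fact:sieve} with $T=L^{103}$ to the numbers $f_2(x,a+bx)$, $x\in X_j$. Since $T^2\le H$, the claim follows by Cauchy--Schwarz over $j$. \hfill$\blacksquare_{\textit{Claim }3}$

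Put $e_t(\omega)=\E[(A_tf_1-\tilde f)^2\mid\omega]$. Claims 2 and 3 give $\E\sum_te_t\le6L^{206}/H+6\le7$. Outside a set of $\omega$ of probability $O(L^{-10})$, therefore, $\sum_te_t\le L^{10}$. For these $\omega$, all but at most $L^{30}$ admissible primes have $e_t\le L^{-20}$. For such a prime, Claim 1 gives $\E[A_tf\mid\omega]=\tilde f+O(L^{-10})$, and then
\[
\E[(A_tf-\tilde f)^2\mid\omega]\le\frac8S\,\tilde f+O(L^{-10}).
\]
Since $S=\lfloor10^{-5}L\rfloor$, this proves the lemma. \qed

\end{document}
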